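# On the Computational Power of Elman-style Networks for Cyclic Structures

Claude

*Autonomous unpublished manuscript*

**Abstract**—*Elman-style networks for structures are known to simulate every frontier-to-root tree automaton on finite trees. We extend this result from trees to all finite labeled graphs of bounded valence, cyclic or not, and from frontier-to-root automata to nondeterministic parity tree automata. The architecture is unchanged, and any continuous sigmoid can be used. For a fixed valence and a fixed number $d$ of priorities, the number of hidden units is linear in the number of transitions. On a graph with $n$ nodes the output is correct from step $O(n^2\log^{d-2}n)$ onwards, although the network is not given $n$. With saturated-linear units, the weights can be chosen rational and the whole network converges to an equilibrium which carries the answer. Networks of step units, which suffice on trees, cannot perform the simulation, and neither can contractive networks.*

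**Keywords**—Neural networks for structures, Cyclic graphs, Tree automata, Parity games, Computational theory.

## 1. INTRODUCTION

The power of a recurrent architecture is commonly measured by the automata it can simulate. Elman networks simulate all finite automata (Kremer, 1995), and their extension to structures simulates all frontier-to-root tree automata, or FRA (Sperduti, 1997, Theorem 6.1). Later work reduced the number of units by using more layers (Gori et al., 1999) and gave explicit weights for sigmoid units (Carrasco & Forcada, 2001). These simulations concern acyclic inputs. Sperduti observed that Elman-style networks also apply to cyclic graphs, and left their power on such graphs as a problem.

Cycles have since been treated mainly by changing the input or the model. Bianchini et al. (2006) convert the graph into a tree beforehand, while Scarselli et al. (2009) require the dynamics to be contractive. The results closest to ours concern recurrent graph neural networks and the graded $\mu$-calculus, a logical counterpart of parity automata. Pflueger et al. (2024) allow arbitrary update functions. Bollen et al. (2025) evaluate every formula with multilayer ReLU updates and a global halting test, in a polynomial number of steps whose degree depends on the formula. Bollen and Vansummeren (2026) replace halting by convergence on undirected graphs, and Bonet (2026) relates a class of converging networks to alternation-free formulas.

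Unlike Elman-style networks, these graph neural networks admit unbounded valence. They also let each node read its own previous state, so that it can hold one fixed point while another is computed. An Elman-style network has no such memory. A node sees only its label and its children, through one layer of bounded units.

We show that this is enough. With any continuous sigmoid, Elman-style networks simulate every parity tree automaton on all finite directed graphs over its alphabet (Theorem 6.1). On trees the usual single pass gives the answer, so the simulation of FRA is a special case. On cyclic graphs the number of steps is nearly quadratic for every automaton. This construction uses real weights and stabilizes only the classification. For saturated-linear units we also obtain rational weights and convergence of all units (Theorem 7.1).

Sections 2–4 define graphs, networks and automata. Section 5 gives a finite state procedure, driven by a fixed schedule, which evaluates a parity automaton. Sections 6 and 7 implement it, Section 8 contains the negative results, and Section 9 concludes.

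## 2. PRELIMINARIES

Let $\Sigma$ be a finite ranked alphabet of maximum rank $N\ge1$, the *valence*. A symbol with several ranks is treated as several symbols. A *graph* is a finite set of nodes in which each node $v$ has a label $a\in\Sigma$ and a list of *children* $v_1,\dots,v_r$, where $r$ is the rank of $a$. Cycles and self-loops are allowed. The *unfolding* at $v$ is the labeled tree, possibly infinite, of all walks starting at $v$.

A node is *open at time $t$* if a walk with $t$ edges starts from it, and *closed* otherwise. All nodes are open at time 0. A node is open at time $t\ge1$ exactly when one of its children is open at time $t-1$.

A *sigmoid* is a continuous function $f:\mathbb R\to\mathbb R$ with limits 0 at $-\infty$ and 1 at $+\infty$. Examples are the logistic function and the saturated-linear function $\rho(x)=\min(1,\max(0,x))$. An *$f$-sum* is a finite linear combination of *terms* $f(\ell(x))$, with $\ell$ affine.

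We write $[\,\cdot\,]$ for the truth value of a statement, $\chi(S)$ for the indicator vector of a set, and $\triangle$ for symmetric difference.

## 3. ELMAN-STYLE NETWORKS

### 3.1. Neural Representations for Cyclic Graphs

Distinct symbols have distinct binary codes, and $l(v)$ is the code of the label of $v$. As in Sperduti (1997), the code includes a constant 1 and the pointer condition bits $\mathrm{void}_j=[j>r]$, $1\le j\le N$. Void pointer fields contain zeros. The hidden vector and the output at $v$ evolve by

$$h_0(v)=0,\qquad h_t(v)=f\Big(Wl(v)+\sum_{j=1}^{r}\hat W_j\,h_{t-1}(v_j)\Big),\qquad o_t(v)=f\big(\tilde w\cdot h_t(v)+\tilde w_0\big),\tag{1}$$

where $f$ acts on each coordinate. This is the synchronous relaxation of the encoding network of the graph, which is recurrent when the graph has cycles (Sperduti & Starita, 1997). If no cycle is reachable from $v$, then $v$ is closed once $t$ exceeds its height, and $h_t(v)$ is then the representation computed by one pass from the frontier.

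### 3.2. Registers

We shall design networks by specifying certain affine functions of the hidden vector, called *registers*.

**LEMMA 3.1.** *Let $\Phi(l,y^1,\dots,y^N)$ take values in $\mathbb R^D$, where $y^j\in\mathbb R^D$. Suppose its coordinates are $f$-sums with $K$ terms in all, for a sigmoid $f$. Given $y_0\in\mathbb R^D$, put*

$$y_0(v)=y_0,\qquad y_t(v)=\Phi\big(l(v),y_{t-1}(v_1),\dots,y_{t-1}(v_r),0,\dots,0\big).$$

*Then there is a hidden layer of $K+1$ units for which $y_t(v)$ is a fixed affine function of $h_t(v)$. For $t\ge1$, $h_t(v)$ is a continuous function of the arguments of $\Phi$. If $f=\rho$ and all data are rational, so are the weights.*

*Proof.* Take one unit for each term. Take one more unit $h^*$ with constant output $f(\beta)\ne0$, choosing $\beta=1$ for $\rho$. Let $C$ be the matrix of the coefficients of the terms, with a zero column for $h^*$. If the $j$th pointer field contains $h$, substitute for $y^j$ the expression

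$$Ch+\big(1-\mathrm{void}_j-h^*/f(\beta)\big)y_0 .$$

It is affine in the inputs of the layer, so the layer has the form (1). The expression equals 0 for a void pointer, $y_0$ for a child at time 0, and $Ch$ for a child at any later time. By induction, $y_t(v)=Ch_t(v)+(1-h_t^*(v)/f(\beta))y_0$. The other assertions follow from the construction. □

## 4. PARITY TREE AUTOMATA

A *parity tree automaton* $\mathcal A=(Q,F,\Delta,\pi)$ has a finite state set $Q$, final states $F\subseteq Q$, and priorities $\pi:Q\to\{1,\dots,d\}$, where $d\ge2$. The nonempty set $\Delta$ consists of transitions $(a,q_1,\dots,q_r,q)$, where $a$ has rank $r$. We assume that every state occurs in a transition, so $|Q|\le(N+1)|\Delta|$.

A *run* on a finite or infinite tree assigns states to the nodes so that, at each node, the label, the states of the children and the state of the node form a transition. It is *successful* if on every infinite branch the highest priority occurring infinitely often is even.

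Let $\tau(v)$ be the set of root states of successful runs on the unfolding at $v$. The node $v$ is *accepted* if $\tau(v)\cap F\ne\emptyset$. A graph with a supersource is classified at that node. Put

$$\delta_a(S_1,\dots,S_r)=\{q:\ (a,q_1,\dots,q_r,q)\in\Delta\text{ for some }q_1\in S_1,\dots,q_r\in S_r\}.$$

Every node $v$ with label $a$ satisfies

$$\tau(v)=\delta_a(\tau(v_1),\dots,\tau(v_r)).\tag{2}$$

On finite trees the priorities play no role, and an FRA is the case where $q$ is a function of $(a,q_1,\dots,q_r)$. On cyclic graphs, eqn (2) may have many solutions, and the priorities select one.

A network *simulates* $\mathcal A$ with tolerance $\varepsilon<1/2$ in time $T(n)$ if, for every graph with $n$ nodes and every node $v$,

$$\big|o_t(v)-[v\text{ is accepted}]\big|\le\varepsilon\quad\text{whenever $t\ge T(n)$ or $v$ is closed at time $t$.}$$

The clause about closed nodes makes the ordinary single pass correct on trees and acyclic graphs.

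Acceptance is described by a game on the *positions* $(v,q)$, where $(v,q)$ has priority $\pi(q)$. One player chooses a transition for $q$ and the label of $v$. The other chooses a child, and a player who cannot move loses. Positional determinacy of parity games (Emerson & Jutla, 1991; Zielonka, 1998; see Thomas, 1997) takes the following form for this game.

**FACT 4.1.** *In every graph one can make the following choices.*

* *For each $(v,q)$ with $q\in\tau(v)$, choose a transition $(a,q_1,\dots,q_r,q)$ for the label $a$ of $v$, with $q_j\in\tau(v_j)$ for all $j$. Let $Z_0$ have the edges $(v,q)\to(v_j,q_j)$, for all $j$.*
* *For each $(v,q)$ with $q\notin\tau(v)$ and each transition $(a,q_1,\dots,q_r,q)$ for that label, choose $j$ with $q_j\notin\tau(v_j)$. Let $Z_1$ have the chosen edges $(v,q)\to(v_j,q_j)$.*

*This can be done so that the highest priority on every closed walk of $Z_i$ is congruent to $i$ modulo 2.*

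Call a finite sequence of positions *$i$-pure* if every segment between two occurrences of the same position, ends included, has highest priority congruent to $i$ modulo 2. Walks in $Z_i$ are $i$-pure, and so are all segments of an $i$-pure sequence.

## 5. EVALUATION UNDER A SCHEDULE

We follow the separation approach to parity games (Bojańczyk & Czerwiński, 2018), in which a word automaton distinguishes 0-pure from 1-pure sequences. Here its number of states must be independent of the graph, so all counting is transferred to a schedule. The halving argument below comes from quasi-polynomial algorithms for parity games (Jurdziński & Lazić, 2017), and the use of one bound for each player is due to Parys (2019). Bollen et al. (2025) also try increasing bounds in turn.

### 5.1. Blocks

A *block of level 0* is a nonempty sequence of positions, and its *value* is 0. A *block of level $p\ge1$* is a concatenation of blocks of level $p-1$, its *sub-blocks*. Let $i=p\bmod2$. A sub-block is *decisive* if it has value $1-i$ and contains no position of priority $p$. The block has value $1-i$ if it has a decisive sub-block, and value $i$ otherwise.

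Let $\nu(e)$ be the exponent of 2 in the integer $e\ge1$. A block of level 0 has every *type* $(k_0,k_1)$, where $k_0,k_1\ge0$ are integers. A block of level $p\ge1$ has type $(k_0,k_1)$ if, with $k=k_{1-i}$:

* it has $2^{k+1}-1$ sub-blocks;
* the $e$th sub-block has the type obtained by replacing $k_{1-i}$ by $\nu(e)$.

**LEMMA 5.1.** *Consider a block of level $p$ and type $(k_0,k_1)$ whose priorities are at most $p$. If it is $j$-pure and contains fewer than $2^{k_j}$ distinct positions, then its value is $j$.*

*Proof.* We use induction on $p$. For $p=0$ the hypothesis cannot hold. Let $p\ge1$ and $i=p\bmod 2$. If $j=i$, every sub-block without priority $p$ has value $i$ by induction, so none is decisive.

Let $j=1-i$. Call the sub-blocks with indices strictly between two consecutive multiples of $2^{s+1}$ an *$s$-group*. We claim, by induction on $s$, that an $s$-group with fewer than $2^s$ distinct positions contains a decisive sub-block. For $s=0$ there is no such group, since blocks are nonempty.

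For $s\ge1$, the group consists of an $(s-1)$-group, a middle sub-block whose index $e$ has $\nu(e)=s$, and another $(s-1)$-group. If the middle sub-block has no priority $p$, it is decisive by the induction on $p$. Otherwise the two smaller groups share no position. Indeed, a shared position would bound a segment with highest priority $p$, contrary to $j$-purity. One of the two groups therefore has fewer than $2^{s-1}$ distinct positions, and the claim follows.

The whole block is a $k_j$-group, so it has value $j$. □

Let $L_p(k_0,k_1)$ be the number of level 0 blocks in a block of level $p$ and type $(k_0,k_1)$. Then $L_2=(2^{k_0+1}-1)(2^{k_1+1}-1)$. Exactly $2^{k-s}$ indices $e<2^{k+1}$ have $\nu(e)=s$. Summing over $s$ gives, by induction on $p\ge2$,

$$L_p(k_0,k_1)\le4\cdot2^{k_0+k_1}\big(1+\max(k_0,k_1)\big)^{p-2}.\tag{3}$$

### 5.2. The Monitor and the Schedule

The shape of a block of level $d$ and type $(k,k)$ is described by a word $U_k$ over $\{0,\dots,d\}$. For each level 0 block, write the highest level of a block that ends with it. The letter $d$ occurs only at the end.

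A *padded copy* of $U_k$ is obtained by inserting any number of idle letters $*$. Given a sequence of positions of the same length as a padded copy, cut it after each non-idle letter. The part up to the letter $d$ then becomes a block of level $d$ and type $(k,k)$.

The value of this block is computed by a deterministic finite automaton, the *monitor*, which reads pairs (letter, priority). For each $p=1,\dots,d$ it keeps two bits:

* whether priority $p$ has occurred in the current block of level $p-1$;
* whether the current block of level $p$ already has a completed decisive sub-block.

At each step it first records the priority. On a letter $g\neq*$, it then evaluates the completed blocks of levels $0,\dots,g$ in this order. It records whether each is decisive in the block above, and clears the bits of the completed blocks. After the letter $d$ it remains in one of two sink states, according to the value.

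Write $M$ for its state set, $\gamma$ for its transition function, $\mu_0$ for its initial state, and $\mu_+$ for the sink of value 0. The monitor does not depend on $k$, and $|M|\le4^d+2$.

A *schedule* is an infinite word $c_1c_2\cdots$ over $\Gamma=\{*,0,\dots,d,\#\}$ of the following form. The letter $\#$ occurs at times $T_1<T_2<\cdots$, and only idle letters precede $T_1$. The letters strictly between $T_k$ and $T_{k+1}$, read backwards, form a padded copy of $U_k$. Since $|U_k|\ge2^{k+1}-1$, every schedule satisfies

$$T_{k+1}\ge T_k+k+2.\tag{4}$$

By (3), the schedule without idle letters has $T_{k+1}=O(4^kk^{d-2})$. Constants in time bounds depend only on $d$.

### 5.3. The Procedure

Fix a schedule. Each node carries subsets $R_t(v)$ and $Y_t^\mu(v)$, $\mu\in M$, of $Q$, all empty at time 0. For a family of sets $S(\cdot)$, abbreviate $\delta_a(S(v_1),\dots,S(v_r))$ by $\delta_v(S)$, where $a$ is the label of $v$. At time $t\ge1$ the rules are as follows.

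1. If $v$ is closed, then $R_t(v)=Y_t^\mu(v)=\delta_v(R_{t-1})$ for all $\mu$.
2. If $v$ is open and $c_t\ne\#$, then $R_t(v)=\delta_v(R_{t-1})$, and
$$q\in Y_t^\mu(v)\iff q\in\delta_v\big(Y_{t-1}^{\mu'}\big),\qquad\text{where }\mu'=\gamma(\mu,c_t,\pi(q)).$$
3. If $v$ is open and $c_t=\#$, then $R_t(v)=\delta_v(Y_{t-1}^{\mu_0})$. Moreover, $Y_t^{\mu_+}(v)=Q$, and $Y_t^\mu(v)=\emptyset$ for $\mu\ne\mu_+$.

**LEMMA 5.2.** *If $v$ is closed at time $t$, then $R_t(v)=Y^\mu_t(v)=\tau(v)$. If the graph has $n$ nodes and $2^k>n|Q|$, then $R_t(v)=\tau(v)$ for all $v$ and all $t\ge T_{k+1}$.*

*Proof.* The first assertion follows from (2) by induction on $t$.

For the second, put $T=T_{k+1}-1$. We claim that $Y_T^{\mu_0}=\tau$. Call $(t,v,q,\mu)$ an *error* if $q\in Y_t^\mu(v)\triangle\tau(v)$. By the first assertion, the node of an error is open. Take an error with $T_k<t\le T$, and let $\mu'$ be as in rule 2.

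If $q\in\tau(v)$, consider the transition chosen in Fact 4.1. Since $q\notin Y_t^\mu(v)$, some $q_j$ lies outside $Y_{t-1}^{\mu'}(v_j)$. Then $(t-1,v_j,q_j,\mu')$ is an error, reached along an edge of $Z_0$.

If $q\notin\tau(v)$, consider a transition witnessing $q\in Y_t^\mu(v)$, and the index $j$ chosen for it in Fact 4.1. Then $(t-1,v_j,q_j,\mu')$ is an error, reached along an edge of $Z_1$.

An error $(T,v,q,\mu_0)$ thus leads to an error $(T_k,\bar v,\bar q,\bar\mu)$ along a walk in one of the graphs $Z_i$. Here $\bar q\in\tau(\bar v)$ exactly when $i=0$. The state $\bar\mu$ is reached by reading $c_T,\dots,c_{T_k+1}$, a padded copy of $U_k$, together with the priorities of the positions preceding $(\bar v,\bar q)$ on the walk.

There are fewer than $2^k$ positions, so Lemma 5.1 shows that $\bar\mu=\mu_+$ exactly when $i=0$. By rule 3, $\bar q\in Y_{T_k}^{\bar\mu}(\bar v)$ exactly when $i=0$. Hence the last quadruple is not an error. This contradiction proves the claim.

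Rule 3 and eqn (2) now give $R_{T_{k+1}}=\tau$. The same argument applies at every later occurrence of $\#$, and all other steps preserve the equality by (2). □

## 6. COMPUTATIONAL POWER OF SIGMOID NETWORKS

**THEOREM 6.1.** *Let $f$ be any sigmoid, $0<\varepsilon<1/2$, and $\mathcal A$ any parity tree automaton. An Elman-style network with activation $f$ and at most $2^{O(N+d)}|\Delta|$ hidden units simulates $\mathcal A$ on all finite graphs, with tolerance $\varepsilon$, in time*

$$O\big(m^2\log^{d-2}(2m)\big),\qquad m=n|Q|.$$

The network must generate the schedule itself. We store the schedule in a real number, in the spirit of Siegelmann and Sontag (1994), using the interval covering argument of Li and Yorke (1975). The difficulty is that a node must obtain this number from whichever of its children are open. The number is decoded by a map which amplifies errors, so an approximate selection among the children would not do. The next lemma makes the selection exact.

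**LEMMA 6.2.** *Let $c_1c_2\cdots$ be any word over $\Gamma$, and let $\eta>0$. There are nonzero reals $z_0,z_1,\dots$ and $f$-sums $\Psi$ and $\Psi_c$, $c\in\Gamma$, in $N$ variables, with at most $3|\Gamma|4^N$ terms in all, such that:*

* *all these sums vanish at $(0,\dots,0)$;*
* *if $t\ge1$ and every argument is 0 or $z_{t-1}$, not all being 0, then $\Psi=z_t$ and $|\Psi_c-[c_{t+1}=c]|\le\eta$.*

*Proof.* Let $D_u$ be the difference operator, $D_ug(x)=g(x+u)-g(x)$. For $g:\mathbb R\to\mathbb R$ define

$$\hat g(x_1,\dots,x_N)=\sum_{\emptyset\ne J\subseteq\{1,\dots,N\}}(-1)^{|J|+1}\Big(D_{x_{\min J}}^{\,N-|J|}\prod_{j\in J}D_{x_j}\,g\Big)(0).$$

This is a linear combination of at most $4^N$ values of $g$ at linear forms.

Suppose that $x_j=z$ for $j\in S$ and $x_j=0$ otherwise. Since $D_0=0$, only the sets $J\subseteq S$ contribute, and each contributes $(-1)^{|J|+1}(D_z^Ng)(0)$. The signs add up to 1 when $S\neq\emptyset$. Thus $\hat g=0$ for $S=\emptyset$, while for *every* nonempty $S$,

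$$\hat g=\tilde g(z):=\sum_{e=0}^N(-1)^{N-e}\binom Ne g(ez).\tag{5}$$

Let $I=[1,1+1/N]$. For $\theta$ in the interior of $I$, put $g_\theta(x)=f(\lambda(x-N\theta))$. If $z\in I$ and $e<N$, then $ez\le N-1/N<N\theta$. Hence, as $\lambda\to\infty$, the function $\tilde g_\theta(z)$ tends to $[z>\theta]$ uniformly on compact subsets of $I\setminus\{\theta\}$.

For each $c\in\Gamma$ choose interior points $\theta_c^-<\alpha_c<\theta_c<\beta_c<\theta_c^+$ of $I$, so that the intervals $[\theta_c^-,\theta_c^+]$ are disjoint. Put $I_c=[\alpha_c,\beta_c]$ and

$$\Psi_c=\hat g_{\theta_c^-}-\hat g_{\theta_c^+},\qquad\Psi=3\sum_{c\in\Gamma}\big(\hat g_{\theta_c}-\hat g_{\theta_c^+}\big),\qquad G(z)=\Psi(z,\dots,z).$$

For large $\lambda$, the value $\Psi_c(z,\dots,z)$ is within $\eta$ of $[c=c']$ for all $z\in I_{c'}$. Also $G(\alpha_c)<1$ and $G(\beta_c)>2$. By continuity, $G(I_c)\supseteq I$ for every $c$.

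Choosing preimages backwards, we see that each set

$$\{z:\ G^s(z)\in I_{c_{s+2}}\text{ for }0\le s\le t\}$$

is nonempty. These sets are compact and decrease with $t$. Take $z_0$ in their intersection and put $z_t=G^t(z_0)$. Then $z_{t-1}\in I_{c_{t+1}}$, and (5) gives the assertions. □

*Proof of Theorem 6.1.* Use the schedule without idle letters, and put $\eta=1/(4N(N+2)|\Gamma||Q|)$. We apply Lemma 3.1 to registers which satisfy the following invariant at node $v$ and time $t$.

* A *clock register* equals $z_t$ if $v$ is open, and 0 otherwise.
* For each $c\in\Gamma$, a register $\kappa_c$ is within $\eta$ of $[v\text{ is open and }c_{t+1}=c]$.
* For each statement $q\in R_t(v)$ or $q\in Y_t^\mu(v)$, a *set register* is within $\eta$ of a nonnegative integer, which is positive exactly when the statement holds.

The initial values are $z_0$, $[c_1=c]$ and 0, respectively. The first two kinds of registers are updated by applying $\Psi$ and $\Psi_c$ to the clock registers of the children. By Lemma 6.2, this preserves their part of the invariant.

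For the set registers we use four kinds of *tests*, each an affine function of the arguments of $\Phi$:

* the Hamming distance of $l(v)$ from the code of $a$, which tests whether the label differs from $a$;
* a set register in the $j$th pointer field;
* $\sum_j\kappa_c(v_j)$, which tests whether $v$ is open and $c_t=c$;
* $\sum_c\sum_j\kappa_c(v_j)$, which tests whether $v$ is open.

Each test $\tilde\xi$ is within $N|\Gamma|\eta$ of a nonnegative integer $\xi$, which is positive exactly when the tested condition holds.

By rules 1–3, each membership statement at time $t$ is a disjunction of *clauses*. A clause is a conjunction of at most $N+2$ tests or negated tests: one for the label, one for each child, and one for the applicable case. The sets $R_t(v)$ need $2|\Delta|$ clauses, and the sets $Y^\mu_t(v)$ need at most $|M||\Gamma||\Delta|+|Q|$.

The truth value of a clause is a product of factors $[\xi_i=0]$ and $1-[\xi_i=0]$. It expands into a signed sum of at most $2^{N+2}$ expressions

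$$\prod_{i\in J}[\xi_i=0]=\Big[\sum_{i\in J}\xi_i=0\Big].$$

Replace each of them by $f\big(\lambda'(1/2-\sum_{i\in J}\tilde\xi_i)\big)$. By the choice of $\eta$, the argument is at least $\lambda'/4$ when the expression is 1, and at most $-\lambda'/4$ when it is 0.

Let the new set register be the sum of the resulting $f$-sums over its clauses. If $\lambda'$ is large enough, it is within $\eta$ of the number of true clauses. The choice of $\lambda'$ depends neither on the graph nor on $t$, so the invariant holds forever.

By Lemma 3.1, the number of hidden units is at most

$$2^{N+2}\big((2+|M||\Gamma|)|\Delta|+|Q|\big)+3|\Gamma|4^N+1\le2^{O(N+d)}|\Delta|.$$

Finally, let $x$ be the sum of the registers for $q\in R_t(v)$ over $q\in F$. It is affine in $h_t(v)$. It is at least $3/4$ if $R_t(v)$ meets $F$, and at most $1/4$ otherwise. For large $\lambda''$, the output $f(\lambda''(x-1/2))$ is therefore within $\varepsilon$ of $[R_t(v)\cap F\neq\emptyset]$. Lemma 5.2, with $k=\lfloor\log_2m\rfloor+1$, gives correctness and the time bound. □

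By Rabin's theorem, every monadic second-order property of finite and infinite ranked trees is recognized by a parity tree automaton (Thomas, 1997). We therefore have

**COROLLARY 6.3.** *For any sigmoid, every monadic second-order property of the unfolding is decided on all finite graphs by an Elman-style network, whose output is correct from step $n^{2+o(1)}$ onwards.*

## 7. COMPUTATIONAL POWER AT EQUILIBRIUM

In Section 6 the hidden units keep following the schedule forever. With saturated-linear units the network can also be made to converge.

**THEOREM 7.1.** *Every parity tree automaton is simulated, with tolerance 0 and in time $O(m^2\log^{d-1}(2m))$, $m=n|Q|$, by an Elman-style network with activation $\rho$ and rational weights. On every finite graph its hidden vectors converge to a fixed point of (1).*

No linear bound on the size is claimed here. The idea is to run the procedure at an amplitude which tends to zero. A copy of the answer is held at full amplitude, and only a disagreement with this copy is amplified.

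Write $x_+=\max(0,x)$. A *ReLU-sum* is a rational linear combination of terms $\ell(x)_+$, with $\ell$ affine and rational. Rational affine functions are ReLU-sums, and so is $\rho(x)=x_+-(x-1)_+$. Conversely, $x_+=K\rho(x/K)$ for $K>0$ and $x\le K$. On bounded registers we may therefore use ReLU-sums in Lemma 3.1. We treat vector-valued functions coordinatewise.

**LEMMA 7.2.**

*(a) If $\varphi_u$ is a ReLU-sum for each $u\in\{0,1\}^e$, then $(u,x)\mapsto\varphi_u(x)$ agrees with a ReLU-sum for $x$ in any given bounded set.*

*(b) If $\varphi$ is a ReLU-sum, then $s\varphi(x)$ is a ReLU-sum of $(s,sx)$ for $s>0$, with no constant terms in its affine forms.*

*(c) If $g,g':\{0,1\}^e\to\mathbb Q$ vanish at 0, there is a ReLU-sum $\varphi$ such that, for all $u\in\{0,1\}^e$,*

$$\varphi(Su)=Sg(u)\quad(0<S\le1/2),\qquad\varphi(u)=g'(u).$$

*Proof.* On the unit cube, the distance $\|\cdot-u^*\|_1$ to a fixed Boolean vector $u^*$ is affine.

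(a) Subtract $K\|u-u^*\|_1$ inside each term of $\varphi_{u^*}$, for a large integer $K$, and add over $u^*$.

(b) Multiply the constant term of each affine form by $s$.

(c) Write $|x|=\sum_ix_i$. The points $u/|u|$, $u\ne0$, are distinct, so some rational linear form $\ell$ separates them. Piecewise linear interpolation gives a ReLU-sum $\psi$ in one variable with $\psi(\ell(u)/|u|)=g(u)/|u|$. By (b), $|x|\,\psi(\ell(x)/|x|)$ extends to a positively homogeneous ReLU-sum, whose value at $Su$ is $Sg(u)$. Add to it

$$\sum_{u^*\ne0}\big(g'(u^*)-g(u^*)\big)\big(1-2\|x-u^*\|_1\big)_+ .$$

This correction vanishes at $Su$ for $S\le1/2$, and equals $g'(u)-g(u)$ at $u$. □

*Proof of Theorem 7.1.*

*The schedule.* The word $U_k$ is listed by $d$ nested loops with counters of at most $k+1$ bits. A machine with finitely many binary stacks can thus produce and reverse it in $O(k)$ steps per letter. Let the machine do so for $k=1,2,\dots$, emitting $\#$ before each word and $*$ whenever it has nothing else to emit. The result is a schedule with $T_{k+1}=O(4^kk^{d-1})$.

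We encode the machine as in Siegelmann and Sontag (1995). A stack with bits $e_1,e_2,\dots$ from the top is the number $x=\sum_i(2e_i+1)4^{-i}$. Then $\rho(4x)$ tests whether it is nonempty, and $\rho(4x-2)$ is its top bit. One time step computes these bits and emits $*$. The next changes the control state and performs the pushes and pops, which are affine maps selected by Lemma 7.2(a). A phase bit alternates between the two steps.

This only doubles the times $T_k$, and from now on $c_t$ and $T_k$ refer to the slower schedule. We obtain vectors $\sigma_t$ in a unit cube, with $\sigma_0$ rational, such that $\sigma_t$ is a fixed ReLU-sum of $\sigma_{t-1}$. Some Boolean coordinates of $\sigma_{t-1}$ specify $c_t$.

*The registers.* Let $R_t$ and $Y_t^\mu$ be the sets of Section 5.3 for this schedule. Define a delayed copy of $R$ by $P_0(v)=\emptyset$ and

$$P_t(v)=\begin{cases}R_t(v)&\text{if }t=T_k+k+1\text{ for some }k,\\ \delta_v(P_{t-1})&\text{otherwise.}\end{cases}$$

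Put $E_t(v)=R_t(v)\triangle P_t(v)$. Call $[T_k,T_k+k]$ the $k$th *window*. The sets $P$ and $R$ agree at time 0 and immediately after each window. By (4) they then follow the same rule until the next window begins. Hence $E_t(v)=\emptyset$ outside the windows. At closed nodes, induction gives $P_t(v)=R_t(v)=Y_t^\mu(v)=\tau(v)$.

We use two amplitudes. Let $s_t=2^{-k}$ for $T_k\le t<T_{k+1}$, and $s_t=1$ for $t<T_1$. Let $S_t=2^{t-T_k-k}$ in the $k$th window, and $S_t=1/2$ outside the windows. Thus $S_t=1$ at the end of a window, and $S_t\le1/2$ at all other times. The registers at $v$ are

$$[v\text{ is open}],\qquad\chi(P_t(v)),\qquad[v\text{ is open}]\,s_tb_t(v),\qquad S_t\chi(E_t(v)),\tag{6}$$

where $b_t(v)=\big(1,\sigma_t,(\chi(Y_t^\mu(v)))_{\mu\in M}\big)$. They lie in $[0,1]$, and their initial values are rational and independent of $v$.

*The update.* We show that (6) is a ReLU-sum of the label and the previous registers of the children. By Lemma 7.2(a), we may regard the label and the first two registers of each child as fixed. The new first register is then a constant. If no child is open, all new registers are constants.

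Suppose that some child is open. Let $b$ be the concatenation of the vectors $b_{t-1}(v_j)$ of the open children. We claim that

$$\frac{s_t}{s_{t-1}}\,b_t(v)\qquad\text{and}\qquad\frac{s_t}{s_{t-1}}\,[c_t=\#]\,\chi(E_t(v))$$

are ReLU-sums of $b$. The Boolean coordinates of $b$ determine $c_t$, and hence the ratio, which is $1/2$ if $c_t=\#$ and 1 otherwise. They also determine the sets $Y_{t-1}^\mu$ of the open children, while those of the closed children equal the fixed sets $P_{t-1}$. They therefore determine $Y_t^\mu(v)$. When $c_t=\#$ they determine $E_t(v)=\delta_v(Y_{t-1}^{\mu_0})\triangle\delta_v(P_{t-1})$ as well. Since $\sigma_t$ is a ReLU-sum of $\sigma_{t-1}$, the claim follows from Lemma 7.2(a).

The children supply $s_{t-1}b$, which has $s_{t-1}$ as a coordinate. By Lemma 7.2(b) we obtain the new third register, and also the vector

$$B=s_t[c_t=\#]\chi(E_t(v)).$$

Next, let $u$ be the concatenation of the vectors $\chi(E_{t-1}(v_j))$. The children supply $S_{t-1}u$. The set $P^\circ=\delta_v(P_{t-1})$ is fixed. Since $R_{t-1}=P_{t-1}\triangle E_{t-1}$, the set $\delta_v(R_{t-1})$ is a function $R^\circ(u)$, with $R^\circ(0)=P^\circ$. Apply Lemma 7.2(c) twice, to obtain

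* $\varphi_1$ from $g=0$ and $g'(u)=\chi(R^\circ(u))-\chi(P^\circ)$;
* $\varphi_2$ from $g(u)=2\chi(R^\circ(u)\triangle P^\circ)$ and $g'=0$.

The new second and fourth registers are

$$\chi(P^\circ)+\varphi_1(S_{t-1}u)\qquad\text{and}\qquad B+\varphi_2(S_{t-1}u).$$

There are four cases to check.

* If $t=T_k$, then $u=0$ and $s_t=S_t$. The values are $\chi(P^\circ)$ and $B=S_t\chi(E_t(v))$.
* If $T_k<t\le T_k+k$, then $B=0$ and $S_t=2S_{t-1}\le1$. The values are $\chi(P^\circ)$ and $S_t\chi(R^\circ(u)\triangle P^\circ)$.
* If $t=T_k+k+1$, then $B=0$ and $S_{t-1}=1$. The values are $\chi(R^\circ(u))=\chi(R_t(v))$ and 0.
* At all other times $u=0$ and $B=0$. The values are $\chi(P^\circ)$ and 0.

In each case they agree with (6). Lemma 3.1 now gives a hidden layer with rational weights. The output unit computes $\rho(|P_t(v)\cap F|)$.

*Convergence.* Let $k=\lfloor\log_2m\rfloor+1$. By Lemma 5.2 and eqn (2), $P_t=R_t=\tau$ for all $t\ge T_{k+1}+k+2$. Together with the statement on closed nodes, this proves the simulation and the time bound.

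From that time on, the second register is constant and the fourth is zero. The first is constant for $t\ge n$, and the third tends to zero because $s_t\to0$. By Lemma 3.1 the hidden vectors converge. Their limit is a fixed point of (1) by continuity. □

## 8. COMPUTATIONAL POWER OF STEP NETWORKS AND CONTRACTIVE NETWORKS

The simulation of FRA in Sperduti (1997) uses step units. Such a construction cannot be extended to parity automata.

Let $a$ and $b$ have rank 1, and let $\mathcal B$ be the two-state parity automaton accepting the sequences with infinitely many $a$. Its state records the current label, with priority 2 for $a$ and 1 for $b$. Given a network, let $H_a$ and $H_b$ be the maps which send the hidden vector of the child to that of a parent labeled $a$ or $b$.

**THEOREM 8.1.** *If an Elman-style network with any activation function simulates $\mathcal B$, then its hidden vectors on a self-loop labeled $b$ are pairwise distinct.*

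*Proof.* Otherwise the sequence $H_b^t(0)$ is eventually periodic. There is then $e\ge1$ with $H_b^{je}(0)=H_b^e(0)$ for all $j\ge1$. Put $H=H_a\circ H_b^e$.

On the cycle labeled $ab^e$, the node labeled $a$ has the vector $H^K(0)$ at time $K(e+1)$. This node is accepted, so for some $K\ge1$ the output on $H^K(0)$ is within $\varepsilon$ of 1.

Now take a path labeled $(ab^e)^K$ which leads into a self-loop labeled $b$. Its first node is rejected by $\mathcal B$. But at every time $K(e+1)+je$ this node has the vector $H^K(H_b^{je}(0))=H^K(0)$, a contradiction. □

**COROLLARY 8.2.** *No Elman-style network whose units take finitely many values, in particular no network of step units, simulates $\mathcal B$. Moreover, the convergence in Theorem 7.1 cannot be replaced by arrival at a fixed point after finitely many steps.*

Contractive networks are known to have only a fading memory on sequences (Hammer & Tiňo, 2003). They fail here too, because dependence on the initial state is unavoidable.

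**THEOREM 8.3.** *If a sigmoid Elman-style network simulates $\mathcal B$, then there is an initial hidden vector from which it rejects the self-loop labeled $a$ at all times. In particular, $H_a$ is not a contraction.*

*Proof.* Sigmoids are bounded, so the sequence $H_b^t(0)$ has a limit point $p$. For each $K$, the path $a^K$ leading into a self-loop labeled $b$ is rejected. By continuity, the output on $H_a^K(p)$ is within $\varepsilon$ of 0. This proves the first assertion.

If $H_a$ were a contraction, $H_a^K(p)$ and $H_a^K(0)$ would have a common limit. The output there would be within $\varepsilon<1/2$ of both 0 and 1. □

## 9. CONCLUSIONS

The simulation of FRA by Elman-style networks extends, with the same architecture, to all parity tree automata on all finite graphs of bounded valence. It holds for every continuous sigmoid and takes a nearly quadratic number of steps. Step units and sigmoid units both simulate all FRA on trees, but only the latter attain this extension. The constructions rely on exact arithmetic, and Theorem 8.1 shows that no fixed finite precision can suffice.

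For saturated-linear units we obtained rational weights and convergence to an equilibrium. We do not know whether either can be achieved with the logistic function, or whether the nearly quadratic time can be reduced.

## REFERENCES

Bianchini, M., Gori, M., Sarti, L., & Scarselli, F. (2006). Recursive processing of cyclic graphs. *IEEE Transactions on Neural Networks*, **17**(1), 10–18.

Bojańczyk, M., & Czerwiński, W. (2018). *An automata toolbox*. Lecture notes, University of Warsaw.

Bollen, J., Van den Bussche, J., Vansummeren, S., & Virtema, J. (2025). Halting recurrent GNNs and the graded μ-calculus. arXiv:2505.11050.

Bollen, J., & Vansummeren, S. (2026). On halting vs converging in recurrent graph neural networks. arXiv:2604.25551.

Bonet, B. (2026). Recurrent graph neural networks with set-based aggregation. arXiv:2609.15932.

Carrasco, R.C., & Forcada, M.L. (2001). Simple strategies to encode tree automata in sigmoid recursive neural networks. *IEEE Transactions on Knowledge and Data Engineering*, **13**(2), 148–156.

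Emerson, E.A., & Jutla, C.S. (1991). Tree automata, mu-calculus and determinacy. In *Proceedings of the 32nd Symposium on Foundations of Computer Science* (pp. 368–377).

Gori, M., Küchler, A., & Sperduti, A. (1999). On the implementation of frontier-to-root tree automata in recursive neural networks. *IEEE Transactions on Neural Networks*, **10**(6), 1305–1314.

Hammer, B., & Tiňo, P. (2003). Recurrent neural networks with small weights implement definite memory machines. *Neural Computation*, **15**(8), 1897–1929.

Jurdziński, M., & Lazić, R. (2017). Succinct progress measures for solving parity games. In *Proceedings of the 32nd Symposium on Logic in Computer Science*. arXiv:1702.05051.

Kremer, S.C. (1995). On the computational power of Elman-style recurrent networks. *IEEE Transactions on Neural Networks*, **6**(4), 1000–1004.

Li, T.-Y., & Yorke, J.A. (1975). Period three implies chaos. *American Mathematical Monthly*, **82**(10), 985–992.

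Parys, P. (2019). Parity games: Zielonka's algorithm in quasi-polynomial time. In *Proceedings of the 44th Symposium on Mathematical Foundations of Computer Science*.

Pflueger, M., Tena Cucala, D., & Kostylev, E.V. (2024). Recurrent graph neural networks and their connections to bisimulation and logic. In *Proceedings of the 38th AAAI Conference on Artificial Intelligence*.

Scarselli, F., Gori, M., Tsoi, A.C., Hagenbuchner, M., & Monfardini, G. (2009). The graph neural network model. *IEEE Transactions on Neural Networks*, **20**(1), 61–80.

Siegelmann, H.T., & Sontag, E.D. (1994). Analog computation via neural networks. *Theoretical Computer Science*, **131**(2), 331–360.

Siegelmann, H.T., & Sontag, E.D. (1995). On the computational power of neural nets. *Journal of Computer and System Sciences*, **50**(1), 132–150.

Sperduti, A. (1997). On the computational power of recurrent neural networks for structures. *Neural Networks*, **10**(3), 395–400.

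Sperduti, A., & Starita, A. (1997). Supervised neural networks for the classification of structures. *IEEE Transactions on Neural Networks*, **8**(3), 714–735.

Thomas, W. (1997). Languages, automata, and logic. In G. Rozenberg & A. Salomaa (Eds.), *Handbook of formal languages, 3* (pp. 389–455). Berlin: Springer.

Zielonka, W. (1998). Infinite games on finitely coloured graphs with applications to automata on infinite trees. *Theoretical Computer Science*, **200**, 135–183.
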